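# A SHORT PROOF OF CONSISTENCY FOR THE AHMAD–LIN ESTIMATE OF A DENSITY FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahmad and Lin (1976) studied a kernel estimate $\hat\theta$ of $\theta=\int\phi(x)\psi(F(x))f^2(x)\,dx$. We derive its consistency from one elementary inequality. Let the kernel be a bounded density, let $\psi$ be continuous on $[0,1]$, let $f$ be bounded, and let $E|\phi(X)|<\infty$. For bandwidths $a_n\to0$, the estimate converges in mean if $na_n\to\infty$. It converges with probability one if the density estimate does so uniformly, or if $na_n/\log n\to\infty$. This contains the strong consistency theorem of Ahmad and Lin. It also contains their mean consistency theorem for bounded $f$, and an example shows that the latter theorem can fail for unbounded $f$. Their asymptotic normality theorem has an incorrect variance. We prove a corrected version when, in addition, $\psi$ is continuously differentiable, $E\phi^2(X)<\infty$ and $na_n^2\to\infty$. Centering at $\theta$ requires a further condition on the bias.

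*Key words and phrases:* Density functional; kernel estimate; consistency in mean; strong consistency; asymptotic normality.

## 1. Introduction

Let $X,X_1,X_2,\ldots$ be independent with distribution function $F$ and density $f$. Given measurable functions $\phi$ on $\mathbb R$ and $\psi$ on $[0,1]$, put

$$\theta=\int\phi(x)\psi(F(x))f^2(x)\,dx. \tag{1.1}$$

Such integrals determine the efficacies of rank tests. Throughout the paper we assume that

$$k\text{ is a probability density bounded by }\kappa,\qquad \psi\text{ is continuous on }[0,1],\qquad 0<a_n\to0. \tag{1.2}$$

Let $K$ be the distribution function of $k$, and set $k_n(x)=a_n^{-1}k(x/a_n)$ and $K_n(x)=K(x/a_n)$. Write $F_n$ for the empirical distribution function and $P_ng=n^{-1}\sum_{i=1}^ng(X_i)$. The estimate of Ahmad and Lin (1976), henceforth AL, is

$$\hat\theta=P_n[\phi\,\psi(\hat F)\hat f],\qquad \hat f(x)=\frac1n\sum_{j=1}^nk_n(x-X_j),\qquad \hat F(x)=\frac1n\sum_{j=1}^nK_n(x-X_j). \tag{1.3}$$

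Sen (1966) estimated special cases of (1.1) by ranks. Kernel estimates of $\int f^2$ go back to Bhattacharyya and Roussas (1969) and Schuster (1974). The work closest to AL is that of Schweder (1975), Cheng and Serfling (1981), and Ahmad and Lin (1983). Giné and Nickl (2008) give a short $U$-statistic analysis of the case $\phi=\psi=1$. Mason, Nadaraya and Sokhadze (2010) treat plug-in estimates of integral functionals of a density by McDiarmid's inequality.

AL prove consistency by splitting the error into four terms. One contains the product of two random functions, $\hat F-F$ and $\hat f$. Another is an average whose summands change with $n$. We instead compare $\hat\theta$ with the ordinary sample mean $P_n[\phi\psi(F)f]$, and arrange for the error in $\hat F$ to multiply the fixed function $f$. Both difficulties disappear, and a single term remains. Their strong consistency theorem then needs only the Glivenko–Cantelli theorem and the law of large numbers. Consistency in mean needs one pointwise variance bound. The consistency proofs use no fourth moments, integration by parts, $U$-statistic theory or lemmas of AL.

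The results correspond to those of AL as follows.

* **Strong consistency (AL, Theorem 2.2).** This is proved in full by Theorem 2.2 below. Of their ten conditions we use four: their kernel is a uniformly continuous density, hence bounded; $\psi'$ is bounded, so $\psi$ is continuous; $\int|\phi|f<\infty$; and $\sup|\hat f-f|\to0$ with probability one (w.p.1).
* **Consistency in mean (AL, Theorem 2.1).** For bounded $f$, Theorem 2.1 below proves this under weaker conditions. Boundedness is not among their eight listed conditions, but their proof uses it, and those conditions alone do not suffice (Remark 4.1).
* **Asymptotic normality (AL, Theorem 3.1).** This is false as stated (Remark 4.2). Theorem 3.1 below replaces it.

The copy of AL available to me lacks several pages, including the one with their kernel condition, where boundedness of $f$ may have been assumed. From that condition I use only that $k$ is a density, as their later text confirms. Their bandwidth condition appears to read either $na_n\to\infty$ or $na_n^2\to\infty$; everything below applies to both readings. I could not consult the papers of 1966–1983 cited above other than AL, so the comparison of proofs is with AL, and I claim no priority for the individual devices, which are standard.

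Section 2 contains the consistency proofs, Section 3 the corrected limit law, and Section 4 the counterexamples and an application.

## 2. Consistency of the Estimate

Write $\|\cdot\|$ for the supremum norm. Let $M=\|\psi\|$, let $\omega$ be the modulus of continuity of $\psi$, and put

$$G_n=\|\hat F-F\|,\qquad D_n=\|F_n-F\|.$$

Multiply the identity

$$\psi(\hat F)\hat f-\psi(F)f=\psi(\hat F)(\hat f-f)+[\psi(\hat F)-\psi(F)]f$$

by $\phi$ and average over the sample. This gives

$$|\hat\theta-\theta|\le M\,T_n+R_n, \tag{2.1}$$

where

$$T_n=P_n\big(|\phi|\,|\hat f-f|\big),\qquad R_n=\omega(G_n)P_n(|\phi|f)+\big|P_n[\phi\psi(F)f]-\theta\big|.$$

The term $R_n$ is negligible for every bandwidth sequence:

$$\text{if }E[|\phi(X)|f(X)]<\infty,\text{ then }R_n\to0\text{ w.p.1 and in mean.} \tag{2.2}$$

Indeed, $\hat F(x)=\int F_n(x-a_nu)k(u)\,du$, so

$$G_n\le D_n+\int\|F(\cdot-a_nu)-F\|\,k(u)\,du\to0\quad\text{w.p.1},$$

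by the Glivenko–Cantelli theorem and the uniform continuity of $F$. Thus $\omega(G_n)\to0$ w.p.1, while $\omega(G_n)\le2M$. The two sample means in $R_n$ converge to their expectations w.p.1 and in mean, by the law of large numbers. This proves (2.2), and only $T_n$ remains.

Let $\bar f_n=E\hat f=k_n*f$.

**THEOREM 2.1.** *Assume (1.2), $E|\phi(X)|<\infty$ and $na_n\to\infty$. If $f$ is bounded, then*

$$E|\hat\theta-\theta|\to0.$$

*More generally, boundedness of $f$ may be replaced by*

$$E[|\phi(X)|f(X)]<\infty\quad\text{and}\quad\beta_n:=\int|\phi|\,|\bar f_n-f|\,dF\to0. \tag{2.3}$$

**PROOF.** Put $\lambda_n=\kappa/(na_n)$. For each $x$, $\hat f(x)$ is a sum of $n$ independent variables with values in $[0,\lambda_n]$. Hence

$$\operatorname{Var}\hat f(x)\le\lambda_n\bar f_n(x).$$

Replacing $X_1$ by a fresh observation changes $\hat f$ by at most $\lambda_n$ everywhere. The resulting estimate has the law of $\hat f$ and is independent of $X_1$. By symmetry, therefore,

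$$E\,P_n\big(|\phi|\,|\hat f-\bar f_n|\big)=E\big[|\phi(X_1)|\,|\hat f(X_1)-\bar f_n(X_1)|\big]\le\int|\phi|\big[\lambda_n+(\lambda_n\bar f_n)^{1/2}\big]dF. \tag{2.4}$$

Since $\bar f_n^{1/2}\le1+f+|\bar f_n-f|$, the right side tends to zero under (2.3). It bounds $ET_n-\beta_n$, so $ET_n\to0$, and (2.1) and (2.2) give the conclusion.

It remains to check (2.3) when $f\le B$. For every $r>0$,

$$|\bar f_n(x)-f(x)|\le\kappa\int_{-r}^r|f(x-a_nu)-f(x)|\,du+B\int_{|u|>r}k(u)\,du.$$

The first term tends to zero at each Lebesgue point of $f$, and the second is small for large $r$. Thus

$$0\le\bar f_n\le B\quad\text{and}\quad\bar f_n\to f\text{ almost everywhere}, \tag{2.5}$$

and $\beta_n\to0$ by dominated convergence. $\square$

**THEOREM 2.2.** *Assume (1.2), $E|\phi(X)|<\infty$, and $\|\hat f-f\|\to0$ w.p.1. Then $\hat\theta\to\theta$ w.p.1.*

**PROOF.** As a uniform limit of bounded functions, $f$ is bounded, so (2.2) applies. Also $T_n\le\|\hat f-f\|\,P_n|\phi|\to0$ w.p.1. Apply (2.1). $\square$

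To obtain checkable conditions, AL appeal to Nadaraya's (1965) uniform convergence theorem. They require $k$ of bounded variation, $f$ uniformly continuous, and $\sum_n\exp(-cna_n^2)<\infty$ for all $c>0$. These conditions make $f$ bounded and force $na_n^2\to\infty$, so the next theorem covers them. Uniform convergence can be avoided because $T_n$ involves $\hat f$ only at the $n$ sample points.

**THEOREM 2.3.** *Assume (1.2), $E|\phi(X)|<\infty$, $f\le B$, and $na_n/\log n\to\infty$. Then $\hat\theta\to\theta$ w.p.1.*

**PROOF.** We use Bernstein's inequality (de la Peña and Giné (1999), p. 166). It states that a sum $S$ of independent centered variables, each bounded in absolute value by $b$, with $\operatorname{Var}S\le v$, satisfies

$$P(|S|>t)\le2\exp\{-t^2/(2v+2bt/3)\}.$$

For $S=\hat f(x)-\bar f_n(x)$ we may take $b=\lambda_n$ and $v=B\lambda_n$. Put $\Delta_n=\max_{i\le n}|\hat f(X_i)-\bar f_n(X_i)|$. Replacing $X_i$ by a fresh observation as before, and summing over $i$, gives

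$$P(\Delta_n>t+\lambda_n)\le2n\exp\Big\{-\frac{t^2}{(2B+2t/3)\lambda_n}\Big\}.$$

This is summable for each $t>0$, because $\lambda_n\log n\to0$. Hence $\Delta_n\to0$ w.p.1.

Let $b_m=\sup_{n\ge m}|\bar f_n-f|$. For $n\ge m$ we have $T_n\le\Delta_nP_n|\phi|+P_n(|\phi|b_m)$. Therefore, w.p.1,

$$\limsup_nT_n\le\int|\phi|\,b_m\,dF\quad\text{for every }m.$$

The right side tends to zero as $m\to\infty$, by (2.5) and dominated convergence. Apply (2.1) and (2.2). $\square$

The device of passing to $b_m$ comes from the generalized ergodic theorem of Maker (1940) and Breiman (1957). Devroye and Györfi (2021) combine that theorem with Lebesgue differentiation in their study of an entropy estimate.

## 3. Asymptotic Normality of the Estimate

The comparison with $P_n[\phi\psi(F)f]$ does not determine the limit law, since the errors in $\hat f$ and $\hat F$ also contribute at order $n^{-1/2}$. We find their contributions by Hoeffding's (1948) projection, as Giné and Nickl (2008) do for $\int f^2$. Put $\bar F_n=E\hat F$ and

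$$\theta_n=\int\phi\,\psi(\bar F_n)\bar f_n\,dF,\qquad h(y)=2\phi(y)\psi(F(y))f(y)+\int_y^\infty\phi\,\psi'(F)f\,dF.$$

We use the inequality of Dvoretzky, Kiefer and Wolfowitz (1956): for an absolute constant $c_0$,

$$P(D_n>t)\le c_0e^{-2nt^2},\qquad t>0. \tag{3.1}$$

**THEOREM 3.1.** *Assume (1.2), $f\le B$, $E\phi^2(X)<\infty$, $\psi\in C^1[0,1]$, and $na_n^2\to\infty$. Then*

$$n^{1/2}(\hat\theta-\theta_n)\to N(0,\tau^2)\ \text{ in distribution},\qquad\tau^2=\operatorname{Var}h(X).$$

*One may replace $\theta_n$ by $\theta$ if, in addition, $f'$ and $f''$ exist and are bounded, $\int u^2k(u)\,du<\infty$, $\int uk(u)\,du=0$, and $na_n^4\to0$.*

**PROOF.** Let $u_n=\phi\psi(\bar F_n)$ and $v_n=\phi\psi'(\bar F_n)\bar f_n$, and let $\omega_1$ be the modulus of continuity of $\psi'$. Since $\|\hat F-\bar F_n\|\le D_n$, the mean value theorem gives

$$\big|\phi\psi(\hat F)\hat f-u_n\hat f-v_n(\hat F-\bar F_n)\big|\le D_n|\phi|\big\{\|\psi'\|\,|\hat f-\bar f_n|+B\omega_1(D_n)\big\}.$$

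By (2.4) and (3.1), the sample average of the right side is $o_P(n^{-1/2})$. Thus

$$\hat\theta=n^{-2}\sum_{i,j}H_n(X_i,X_j)+o_P(n^{-1/2}),$$

where

$$H_n(x,y)=u_n(x)k_n(x-y)+v_n(x)[K_n(x-y)-\bar F_n(x)].$$

We have $EH_n(X_1,X_2)=\theta_n=O(1)$ and $|H_n(x,y)|\le c|\phi(x)|/a_n$ for a constant $c$. The diagonal terms therefore contribute $O_P(1/(na_n))=o_P(n^{-1/2})$. For $i\ne j$, write

$$H_n(X_i,X_j)=E[H_n(X_i,X_j)\mid X_i]+E[H_n(X_i,X_j)\mid X_j]-\theta_n+Z_{ij}.$$

The $Z_{ij}$ belonging to different unordered pairs are orthogonal, and $EZ_{ij}^2=O(a_n^{-2})$. So $n^{-2}\sum_{i\ne j}Z_{ij}$ is also $O_P(1/(na_n))$. Consequently

$$\hat\theta-\theta_n=P_nh_n-Eh_n(X)+o_P(n^{-1/2}), \tag{3.2}$$

where, after dropping an additive constant,

$$h_n(y)=u_n(y)\bar f_n(y)+\int u_n(x)f(x)k_n(x-y)\,dx+\int v_n(x)K_n(x-y)\,dF(x).$$

We show that $h_n\to h$ in $L^2(F)$, using (2.5) and $\|\bar F_n-F\|\to0$. The first term tends to $\phi\psi(F)f$ by dominated convergence. The second has the same limit. Indeed, $u_nf\to\phi\psi(F)f$ in $L^2(dx)$; convolution with $k_n(-\,\cdot)$ is a contraction on $L^2(dx)$ that tends strongly to the identity; and $dF\le B\,dx$. The third term converges boundedly to $\int_y^\infty\phi\psi'(F)f\,dF$.

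It follows that $n\operatorname{Var}P_n(h_n-h)\to0$. We may thus replace $h_n$ by $h$ in (3.2) and apply the classical central limit theorem.

Under the additional conditions, Taylor's formula gives $\|\bar f_n-f\|+\|\bar F_n-F\|=O(a_n^2)$. Hence $\theta_n-\theta=O(a_n^2)=o(n^{-1/2})$. $\square$

## 4. Some Remarks

In the two counterexamples, $k$ is the standard normal density and $a_n=n^{-1/3}$. Integration by parts, as in Nadaraya (1965), gives $\|\hat f-\bar f_n\|\le a_n^{-1}D_n\int|k'|$. By (3.1), whatever the density $f$,

$$a_n^{-1}D_n\to0\quad\text{and}\quad\|\hat f-\bar f_n\|\to0,\qquad\text{w.p.1 and in mean square.} \tag{4.1}$$

**REMARK 4.1 (the restriction on $f$ in Theorem 2.1).** Besides conditions on $k$, $a_n$ and $\psi'$, Theorem 2.1 of AL assumes that $E\|\hat f-\bar f_n\|^2\to0$, that $EG_n^4\to0$, and that $\phi$, $\phi\psi(F)$ and $\phi\psi(F)f$ lie in $L^2(F)$. Their proof takes $\|\hat f\|$ to be bounded in probability. Given the first assumption, this makes $\|\bar f_n\|$ bounded. Since $\bar f_n\to f$ in $L^1(dx)$, it forces $f$ to be essentially bounded.

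The listed conditions alone are insufficient. Take $\psi=1$ and

$$f(x)=\tfrac15\mathbf 1_{(-1,0)}(x)+\tfrac15x^{-3/4}\mathbf 1_{(0,1)}(x),\qquad\phi(x)=|x|^{-1/3}\mathbf 1_{(-1,0)}(x).$$

The moment conditions hold. The other conditions follow from (4.1) and the fact that $1\ge G_n\to0$ w.p.1. For $-a_n<x<0$,

$$\bar f_n(x)\ge\frac{k(2)}{a_n}\int_0^{a_n}f=\tfrac45k(2)a_n^{-3/4}.$$

Also $\int_{-a_n}^0\phi\,dF=\frac3{10}a_n^{2/3}$. Hence

$$E\hat\theta\ge\frac{n-1}n\int\phi\bar f_n\,dF\ge\frac{n-1}n\cdot\frac6{25}k(2)\,a_n^{-1/12}\to\infty,$$

although $\theta=3/50$.

In fact, when $\psi=1$, $\phi\ge0$, $E[\phi(X)(1+f(X))]<\infty$ and $na_n\to\infty$, the condition $\beta_n\to0$ in (2.3) is necessary. In that case

$$E\hat\theta=\frac{k(0)}{na_n}E\phi(X)+\frac{n-1}n\int\phi\bar f_n\,dF,$$

so convergence in mean implies $\int\phi(\bar f_n-f)\,dF\to0$. Since $\bar f_n\to f$ in measure, dominated convergence gives $\int\phi(f-\bar f_n)^+dF\to0$. As in Scheffé's lemma, these two limits yield $\beta_n\to0$.

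**REMARK 4.2 (the asymptotic variance).** Theorem 3.1 of AL asserts, under the conditions of their strong consistency theorem, that $n^{1/2}(\hat\theta-\theta)$ is asymptotically $N(0,\sigma^2)$ with $\sigma^2=\operatorname{Var}[\phi(X)\psi(F(X))f(X)]$.

Take $\phi=\psi=1$ and $f$ standard normal. Their integrability conditions are immediate. Their convergence conditions follow from (4.1), from $G_n\to0$ w.p.1, and from $\|\bar f_n-f\|\to0$. Here

$$\sigma^2=\frac1{2\pi\sqrt3}-\frac1{4\pi}>0.$$

But $h=2f$, so Theorem 3.1 above gives the limit $N(0,4\sigma^2)$. The factor 4 agrees with Theorem 1 of Giné and Nickl (2008). No other bandwidth with $a_n\to0$ and $na_n^2\to\infty$ restores the asserted variance, because the limit about the nonrandom center $\theta_n$ is always $N(0,4\sigma^2)$.

**REMARK 4.3 (rank tests).** For a Chernoff–Savage statistic with score function $J$, the efficacy against location shifts involves $\int J'(F)f^2\,dx$. If $J\in C^1[0,1]$ and $f$ is bounded, Theorems 2.1 and 2.3 apply under their bandwidth conditions, with $\phi=1$ and $\psi=J'$. This includes the Wilcoxon test. The scale functional, with $\phi(x)=x$, is covered when also $E|X|<\infty$. Scores with unbounded $J'$, such as normal scores, fall outside both these theorems and those of AL.

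## REFERENCES

Ahmad, I. A. and Lin, P.-E. (1976). Nonparametric estimation of a density functional. FSU Statistics Report M369, Florida State University.

Ahmad, I. A. and Lin, P.-E. (1983). Consistency of a nonparametric estimation of a density functional. *Metrika* **30**, 21–29.

Bhattacharyya, G. K. and Roussas, G. G. (1969). Estimation of a certain functional of a probability density function. *Skand. Aktuarietidskr.*, 201–206.

Breiman, L. (1957). The individual ergodic theorem of information theory. *Ann. Math. Statist.* **28**, 809–811.

Cheng, K. F. and Serfling, R. J. (1981). On estimation of a class of efficacy-related parameters. *Scand. Actuar. J.*, 83–92.

de la Peña, V. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

Devroye, L. and Györfi, L. (2021). On the consistency of the Kozachenko–Leonenko entropy estimate. arXiv:2102.12952.

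Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27**, 642–669.

Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* **14**, 47–61.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Maker, P. T. (1940). The ergodic theorem for a sequence of functions. *Duke Math. J.* **6**, 27–30.

Mason, D. M., Nadaraya, E. and Sokhadze, G. (2010). Integral functionals of the density. *IMS Collections* **7**, 153–168.

Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* **10**, 186–190.

Schuster, E. F. (1974). On the rate of convergence of an estimate of a functional of a probability density. *Scand. Actuar. J.*, 103–107.

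Schweder, T. (1975). Window estimation of the asymptotic variance of rank estimators of location. *Scand. J. Statist.* **2**, 113–126.

Sen, P. K. (1966). On a distribution-free method of estimating asymptotic efficiency of a class of non-parametric tests. *Ann. Math. Statist.* **37**, 1759–1770.
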